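\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
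\newtheorem{definition}{Definition}

\title{The worst-case bias of spectral filters with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With bounded random covariates, ridge regression obeys a risk bound that is free of the logarithm in Rudelson's inequality. We ask how much of this logarithm other spectral estimators must pay. For every right-continuous filter and every dimension, we show that the worst-case bias equals, up to universal constants, the square of an explicit multiscale norm of the filter. In particular, a modulus of continuity $\omega$ guarantees a dimension-free bound if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\R$ with $\|X\|\leq R$. Write $L(\theta)=\E(Y-\langle\theta,X\rangle)^2$ for the risk of $\theta$, $\theta^*$ for a minimizer, and $\mathcal E(\theta)=L(\theta)-L(\theta^*)$. Let $\Sigma=\E XX^\top$ and $\wh\Sigma_n=n^{-1}\sum_iX_iX_i^\top$. A function $g:\R^+\to\R$ and a level $\lambda>0$ define a \emph{spectral estimator} and its \emph{residual filter}:
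\begin{equation}\label{eq:estimator}
\wh\theta_\lambda=\frac1\lambda\,g\Big(\frac{\wh\Sigma_n}{\lambda}\Big)\cdot\frac1n\sum_{i=1}^nY_iX_i\,,\qquad r(s)=1-s\,g(s)\,.
\end{equation}
Ridge regression, gradient flow and principal component regression correspond to $r(s)=1/(1+s)$, $e^{-s}$ and $\ind(s<1)$. In a well-specified model, the bias term of $\wh\theta_\lambda$ is $\E\|r(\wh\Sigma_n/\lambda)\theta^*\|_\Sigma^2$.

Mourtada and Rosasco~\cite{MR} bound the risk of ridge regression for all $\lambda\geq R^2/n$ without the logarithm that comes with Rudelson's inequality~\cite{Rudelson}. Their proof uses the algebra of the matrix inverse. This leaves open which property of the filter removes the logarithm, and how much of it a given filter has to pay.

Since $r$ is arbitrary, we may absorb $\lambda$ into it and study
\begin{equation}\label{eq:B}
\B_d(r)=\sup\ \frac n{R^2}\,\E\big\|r(n\wh\Sigma_n/R^2)\,\theta\big\|_\Sigma^2\,,
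\end{equation}
where the supremum is over $n\geq1$, distributions of $X$ on the ball of radius $R$ in $\R^d$, and unit vectors $\theta$. With the in-sample norm in place of $\|\cdot\|_\Sigma$, this would equal $\sup_ss\,r(s)^2$. Matrix concentration gives $\B_d(r)\lesssim\sup_ss\,r(s)^2+\|r\|_\infty^2\log(2d)$.

We show that $\B_d(r)\asymp[r]_d^2$, where the norm $[r]_d$ measures how far $r$ is from Lipschitz functions at the dyadic scales between $1$ and $1/d$. Thus the logarithm counts scales, and a filter pays for the scales at which it is rough. This is Theorem~\ref{thm:main} below. Corollary~\ref{cor:dini} identifies the critical regularity, and Theorem~\ref{thm:risk} extends the excess risk bound of~\cite{MR} to all filters of finite norm.

\paragraph*{Notation.}
The letters $c,C$ stand for positive universal constants, which may change between occurrences; $\lesssim$ and $\asymp$ hide such constants. For $p\geq2$, $p^{O(1)}$ is a quantity at most $p^C$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\mleq$ the semi-definite order. We write $\|v\|_A^2=\langle Av,v\rangle$, also for complex $v$, and $\ind(A>h)$ for a spectral projection. Finally, $\omega_r(t)=\sup_{|s-s'|\leq t}|r(s)-r(s')|$.

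\section{Risk analysis of spectral filters}

\paragraph*{Assumptions.}
We work under the two conditions of~\cite{MR}. The second is used only in Theorem~\ref{thm:risk}.

\begin{assumption}\label{ass:bounded}
Almost surely, $\|X\|\leq R$.
\end{assumption}

\begin{assumption}\label{ass:model}
Almost surely, $\E[Y|X]=\langle\theta^*,X\rangle$ and $\mathrm{Var}(Y|X)\leq\sigma^2$.
\end{assumption}

By rescaling, we take $R=1$ in all lemmas and proofs, and we set $S=n\wh\Sigma_n$.

\begin{definition}\label{def:norm}
Let $K=\lceil\log_2(2d)\rceil$. For a Borel function $f:\R^+\to\R$, let $[f]_d\in[0,\infty]$ be the infimum of all $A$ for which there are functions $f_1,\dots,f_K$, with $f_k$ being $A2^k$-Lipschitz, such that for every $s\geq0$,
\[
(1+s)f(s)^2\leq A^2\qquad\text{and}\qquad\sum_{k=1}^K\big(f(s)-f_k(s)\big)^2\leq A^2\,.
\]
\end{definition}

The moving average of $f$ over a window of length $t$ is $\omega_f(t)/t$-Lipschitz and lies within $\omega_f(t)$ of $f$. Hence
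\begin{equation}\label{eq:modulus}
[f]_d^2\lesssim\sup_{s\geq0}(1+s)f(s)^2+\sum_{k=1}^K\omega_f(2^{-k})^2\,.
\end{equation}

\paragraph*{Symmetrization.}
Draw $2n$ independent copies $x_i^+,x_i^-$ of $X$ and independent uniform signs $\eps_i$, and let $X_i=x_i^{\eps_i}$. The other $n$ points form an independent sample, whose analogue of $S$ we call $\bar S$. Let $U_i$ be the $2\times d$ matrix with rows $x_i^+,x_i^-$, let $\Gamma=\mathrm{diag}(-1,1)$, and set
\[
T=\bar S+S=\sum_iU_i^\top U_i\,,\qquad V=\bar S-S=\sum_i\eps_iU_i^\top\Gamma U_i\,,\qquad H=\bar S-3S=2V-T\,.
\]
Large eigenvalues of $H$ correspond to directions that the sample underrepresents. They can be of order $\log d$, and we will show that smooth filters put little mass on them. In Lemmas~\ref{lem:ibp}--\ref{lem:resolvent}, the points $x_i^\pm$ are arbitrary fixed points of the unit ball, and only $\eps$ is random.

Given $\ell>0$, let $B_i=U_i(T+\ell)^{-1/2}$ and $Z=\sum_i\eps_iB_i^\top\Gamma B_i$. Then $\sum_iB_i^\top B_i\mleq I$, $\|B_i\|_F^2\leq2/\ell$ and $\|Z\|\leq1$. A prime denotes evaluation at a second sign vector $\eps'$, and $\Delta=\{i:\eps_i\neq\eps_i'\}$. For every vector $x$,
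\begin{equation}\label{eq:change}
\|(V'-V)x\|^2\leq4\|T\|\sum_{i\in\Delta}\|U_ix\|^2\,,\qquad\|(Z'-Z)x\|^2\leq4\sum_{i\in\Delta}\|B_ix\|^2\,.
\end{equation}
When $\Delta=\{i\}$, we write $D_iv=(v-v')/2$ and $E_iv=(v+v')/2$.

\begin{lemma}\label{lem:ibp}
For every $v:\{\pm1\}^n\to\C^d$,
\begin{equation}\label{eq:ibp}
\E\langle Vv,v\rangle\leq2\big(\E\|v\|_T^2\big)^{1/2}\Big(\sum_i\E\|U_iD_iv\|^2\Big)^{1/2},
\end{equation}
and the same holds with $(Z,I,B_i)$ in place of $(V,T,U_i)$. For a fixed vector $x$ and $k\geq1$,
\begin{equation}\label{eq:moments}
\E\|Z^kx\|^2\leq(8k/\ell)^k\|x\|^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Writing $v=E_iv+D_iv$ gives $\E\,\eps_i\langle\Gamma U_iv,U_iv\rangle=2\,\mathrm{Re}\,\E\,\eps_i\langle\Gamma U_iE_iv,U_iD_iv\rangle$. Then~\eqref{eq:ibp} follows from the Cauchy--Schwarz and Jensen inequalities.

On $L^2(\{\pm1\}^n;\C^d)$ we have $Z=Z_-+Z_-^*$, where $Z_-=\sum_iB_i^\top\Gamma B_i\,\eps_iD_i$ lowers the degree in $\eps$ by one. If $w$ has degree at most $k$, then $\E\|Z_-w\|^2\leq\sum_i\E\|B_iD_iw\|^2\leq(2k/\ell)\E\|w\|^2$. So $Z$ has norm at most $2\sqrt{2k/\ell}$ on polynomials of degree at most $k-1$, which gives~\eqref{eq:moments}.
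\end{proof}

\paragraph*{Rudelson's inequality along stable vectors.}
The next two lemmas replace the dimension by a stability parameter.

\begin{definition}
A map $v:\{\pm1\}^n\to\C^d$ is \emph{$q$-stable} if there are weights $a:\{\pm1\}^n\to(\R^+)^n$ such that, for all $\eps,\eps'$,
\begin{equation}\label{eq:stable}
\|a\|\leq q\qquad\text{and}\qquad\max\big(\|v-v'\|^2,\|a-a'\|^2\big)\leq q^2\sum_{i\in\Delta}a_i^2\,.
\end{equation}
\end{definition}

In Lemmas~\ref{lem:local} and~\ref{lem:stable}, $k$ is an integer exceeding a universal constant, $q=2^k$ and $\ell=2^{75}k$. Let $F_i=\|Z^kB_i^\top\|_F$. By~\eqref{eq:moments}, $\E F_i^2\leq q^{-72}$, so $F_i$ is large only for a few random indices $i$. The main point is that the weights, although they depend on $\eps$, cannot concentrate on these indices.

\begin{lemma}\label{lem:local}
If $a$ satisfies~\eqref{eq:stable}, then $\sum_i\E[a_i^2\min(1,q^6F_i^2)]\leq q^{-5}$.
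\end{lemma}

\begin{proof}
Let $W_{ij}=\sum_{l=0}^{k-1}\|B_jZ^lB_i^\top\|_F^2$. Then $W_{ij}=W_{ji}$ and $\sum_jW_{ij}\leq2k/\ell\leq1$. The identity $Z'^k-Z^k=\sum_{l<k}Z'^{k-1-l}(Z'-Z)Z^l$ and~\eqref{eq:change} give
\begin{equation}\label{eq:Flip}
|F_i-F_i'|^2\leq4k\sum_{j\in\Delta}W_{ij}\,.
\end{equation}
Both $W_{ij}$ and $F_i^2$ are sums of squares of polynomials of degree at most $k$. Lemma~\ref{lem:cube}(a) in the appendix therefore applies to them on every subcube.

Set $\gamma=q^{-7}$ and $\tau=q^{-44}$. For each $i$, build a decision tree as follows. At a node $\mathcal C$, which is a subcube, query the first free coordinate $j$ with $\E[W_{ij}|\mathcal C]>\tau$; if there is none, stop. Call a leaf $\mathcal C$ \emph{bad} if $\E[F_i^2|\mathcal C]>\gamma^2/4$, and \emph{good} otherwise. Let $\Omega_i$ be the union of the bad leaves, and let $\Omega_i^*=\{F_i>2\gamma\}\setminus\Omega_i$. The events $\{F_i\leq2\gamma\}$ contribute at most $4\gamma^2q^6\cdot q^2=4q^{-6}$ to the sum in the lemma. It remains to treat $\Omega_i^*$ and $\Omega_i$.

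\emph{Good leaves.} On a good leaf $\mathcal C$, Lemma~\ref{lem:cube}(a) and the stopping rule give
\[
\E\Big[\sum_{j\text{ free}}W_{ij}^2\,\Big|\,\mathcal C\Big]\leq9^k\sum_{j\text{ free}}\E[W_{ij}|\mathcal C]^2\leq9^k\tau\,.
\]
By Markov's inequality, at least half of the points $\eps\in\mathcal C$ satisfy both $F_i\leq\gamma$ and $\sum_{j\text{ free}}W_{ij}^2\leq4\cdot9^k\tau$. For such a point and any $\eps'\in\mathcal C\cap\Omega_i^*$, inequality~\eqref{eq:Flip} yields $\sum_{j\in\Delta}W_{ij}\geq\gamma^2/(4k)$. Lemma~\ref{lem:cube}(c) thus applies on $\mathcal C$ with $t=\gamma^2/(8k3^k\sqrt\tau)\geq q^6$. Summing over the good leaves, $\P(\Omega_i^*)\leq2e^{-q^{12}/4}\leq e^{-q^{10}}$. Lemma~\ref{lem:cube}(b) and~\eqref{eq:stable} now give
\[
\sum_i\E[a_i^2\ind_{\Omega_i^*}]\leq q^{-10}\Big(2\sum_j\E\|D_ja\|^2+\E\|a\|^2\Big)\leq q^{-10}\big(q^4/2+q^2\big)\leq q^{-6}\,.
\]

\emph{Bad leaves.} A uniform point of a leaf $\mathcal C$ is obtained from a uniform point of the cube by overwriting the queried coordinates. By~\eqref{eq:stable},
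\begin{equation}\label{eq:hybrid}
\E[a_i^2|\mathcal C]\leq2\E a_i^2+2q^2\sum_{j\text{ queried}}\E a_j^2\,.
\end{equation}
At any node $\mathcal C$ we have $\P(\Omega_i|\mathcal C)\leq4\gamma^{-2}\E[F_i^2|\mathcal C]$. In particular, $\P(\Omega_i)\leq4q^{-58}$. Let $p_{ij}$ be the probability that the $i$-th tree queries $j$ and ends in a bad leaf. The nodes that query $j$ are disjoint, and each satisfies $\E[W_{ij}|\mathcal C]>\tau$. Summing over these nodes,
\[
p_{ij}\leq\frac4{\gamma^2\tau}\sum_{\mathcal C}\P(\mathcal C)\,\E[W_{ij}|\mathcal C]\,\E[F_i^2|\mathcal C]
\leq\frac4{\gamma^2\tau}\big(\E W_{ij}^2\cdot\E F_i^4\big)^{1/2}
\leq\frac{4\cdot9^k}{\gamma^2\tau}\,\E W_{ij}\cdot\E F_i^2\,.
\]
As $9^k\leq q^4$ and $\sum_iW_{ij}\leq1$, we get $\sum_ip_{ij}\leq4q^{-10}$ for every $j$. By~\eqref{eq:hybrid},
\[
\sum_i\E[a_i^2\ind_{\Omega_i}]\leq2q^2\cdot4q^{-58}+2q^4\cdot4q^{-10}\leq16q^{-6}\,.
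\]
The three contributions add up to at most $21q^{-6}\leq q^{-5}$.
\end{proof}

\begin{lemma}\label{lem:stable}
If $\|T\|\leq q$ and $v$ is $q$-stable, then $\E\langle Hv,v\rangle\leq\ell\,\E\|v\|^2+1/q$.
\end{lemma}

\begin{proof}
Fix a smooth function $\psi:\R\to[0,1]$, supported in $[1/8,2]$ and equal to $1$ on $[1/4,1]$. Let $w=(T+\ell)^{1/2}v$ and $y=\psi(Z)w$. Then
\begin{equation}\label{eq:Hw}
\langle(H-\ell)v,v\rangle=2\langle Zw,w\rangle-\|w\|^2\leq2\|y\|^2-\|w\|^2/2\,.
\end{equation}
Since $\|y\|^2\leq8\langle Zy,y\rangle$, Lemma~\ref{lem:ibp} gives $\E\|y\|^2\leq256\sum_i\E\|B_iD_iy\|^2$. For $\Delta=\{i\}$, write
\[
2B_iD_iy=B_i\big(\psi(Z)-\psi(Z')\big)w+B_i\psi(Z')(w-w')\,.
\]
Let $\psi(x)=\int\wh\psi(t)e^{\ii tx}dt$. Duhamel's formula reads $e^{\ii tZ}-e^{\ii tZ'}=\ii t\int_0^1e^{\ii t(1-s)Z'}(Z-Z')e^{\ii tsZ}ds$. It bounds the norm of the first term by
\[
\frac4\ell\int_\R|t\,\wh\psi(t)|\int_0^1\|B_ie^{\ii tsZ}w\|\,ds\,dt\,.
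\]
By Minkowski's inequality, the squares of these quantities sum to at most $C\ell^{-2}\|w\|^2$.

For the second term, $\psi(x)\leq|8x|^k$ gives $\|B_i\psi(Z')\|^2\leq\min(1,q^6F_i'^2)$. Stability at $\eps'$ gives $\|w-w'\|^2\leq(q+\ell)q^2a_i'^2$. As $\eps'$ is uniform and $\ell\leq q$, Lemma~\ref{lem:local} shows that
\[
\E\|y\|^2\leq C\ell^{-2}\E\|w\|^2+Cq^{-2}\,.
\]
Substituting in~\eqref{eq:Hw} proves the claim for $k$ large enough.
\end{proof}

\paragraph*{Upper bound on the bias.}
We apply Lemma~\ref{lem:stable} to a vector on which $H$ is about $4\ell$, and conclude that this vector is small. A leave-one-out estimate as in~\cite{MR} lets us remove the restriction on $\|T\|$.

\begin{lemma}\label{lem:resolvent}
Let $Q\geq2$, and let $z\in\C$ satisfy $|z|\leq Q$ and $|\mathrm{Im}\,z|\geq1/Q$. For fixed $\theta,\phi\in\R^d$, let $u=(S-z)^{-1}(\theta+S\phi)$. Then for every $h\geq0$,
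\[
\E\|\ind(H>h)\,u\|^2\leq CQ^Ce^{-ch}\big(\|\theta\|^2+\|\phi\|_T^2\big)\,.
\]
\end{lemma}

\begin{proof}
Assume that $\|\theta\|^2+\|\phi\|_T^2\leq1$. Since $(1+s)/|s-z|\leq2Q^2$ for $s\geq0$,
\begin{equation}\label{eq:trivial}
\|u\|^2+\|u\|_S^2\leq16Q^4\,.
\end{equation}
Let $\ell=2^{75}k$, $p=2^{k/C_2}$ and $\beta=p^{-C_1}$, where $C_1$ and then $C_2\geq2$ will be chosen. The exponents $O(1)$ below do not depend on $C_1,C_2$. We consider $k$ large enough that Lemma~\ref{lem:stable} applies and $p\geq\max(Q,5\ell)$. Define
\[
\chi(x)=\Big(1+\big((x-4\ell)/\ell\big)^{2k}\Big)^{-1}=\sum_\zeta\frac{c_\zeta}{x-\zeta}\,.
\]
The $2k$ poles satisfy $|\zeta|\leq5\ell$ and $|\mathrm{Im}\,\zeta|\geq\ell/k\geq32$, and $\sum_\zeta|c_\zeta|=\ell$. Put $v_\zeta=(H-\zeta)^{-1}u$ and $v=\chi(H)u=\sum_\zeta c_\zeta v_\zeta$.

\emph{Polynomial bounds.} Let $y=u-\phi=(S-z)^{-1}(\theta+z\phi)$. Take $\Delta=\{i\}$, $x=x_i^{\eps_i}$ and $\bar x=x_i^{-\eps_i}$. Then
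\[
y-y'=(S-xx^\top-z)^{-1}\big(\bar x\bar x^\top y'-xx^\top y\big)\,.
\]
Hence $\|y-y'\|\leq Q(|\bar x^\top y'|+|x^\top y|)$, and also $|\bar x^\top y|\leq|\bar x^\top y'|+\|y-y'\|$. The variables $\bar x^\top y'$ and $x^\top y$ have the same law, and $\|y\|_S\leq p^{O(1)}$ by~\eqref{eq:trivial}. Summing over $i$, we obtain
\[
\E\|u\|_T^2+\sum_i\E\|D_iu\|^2\leq p^{O(1)}\,.
\]
Next, for arbitrary $\eps'$,
\begin{equation}\label{eq:differences}
(S'-z)(u-u')=(S'-S)(u-\phi)\,,\qquad(H'-\zeta)(v_\zeta-v_\zeta')=(H'-H)v_\zeta+u-u'\,.
\end{equation}
As $\|U_i\|^2\leq2$, the second identity gives $\|U_iD_iv_\zeta\|\leq\|U_iv_\zeta\|/8+\|D_iu\|$. Let $\nu^2=\E\|v_\zeta\|_T^2$. Using $T=2V-H$, $Hv_\zeta=u+\zeta v_\zeta$ and~\eqref{eq:ibp}, we get $\nu^2\leq4\nu(\nu/8+p^{O(1)})+p^{O(1)}$. Therefore $\E\|v_\zeta\|_T^2\leq p^{O(1)}$.

\emph{Reduction to bounded $T$.} Let $M=I+\beta T$. Mark with a tilde the objects built from the points $M^{-1/2}x_i^\pm$ and the vectors $\wt\theta=M^{-1/2}\theta$, $\wt\phi=M^{1/2}\phi$. Then $\|\wt T\|\leq1/\beta$ and $\|\wt\theta\|^2+\|\wt\phi\|_{\wt T}^2\leq1$. Moreover,
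\begin{align*}
(\wt S-z)(\wt u-M^{1/2}u)&=z\beta M^{-1/2}Tu\,,\\
(\wt H-\zeta)(\wt v_\zeta-M^{1/2}v_\zeta)&=\wt u-M^{1/2}u+\beta M^{-1/2}T(u+\zeta v_\zeta)\,.
\end{align*}
Since $\|\beta M^{-1/2}Tx\|\leq\sqrt\beta\,\|x\|_T$ for every $x$, a large enough $C_1$ ensures that
\begin{equation}\label{eq:approx}
\E\|\wt v-M^{1/2}v\|^2\leq\beta p^{O(1)}\leq p^{-2}\,.
\end{equation}

\emph{Conclusion.} Define weights by $a_i^2=\|\wt U_i(\wt u-\wt\phi)\|^2+\sum_\zeta\|\wt U_i\wt v_\zeta\|^2$. They satisfy $\|a\|\leq(p/\beta)^{O(1)}$ and
\[
\|a-a'\|^2\leq\beta^{-1}\Big(\|\wt u-\wt u'\|^2+\sum_\zeta\|\wt v_\zeta-\wt v_\zeta'\|^2\Big)\,.
\]
By~\eqref{eq:change} and~\eqref{eq:differences} for the new points, $\wt v$ is $(p/\beta)^{O(1)}$-stable. Choose $C_2$ so that this parameter, $\|\wt T\|$ and $\|\wt u\|^2$ are all at most $2^k$. For all real $x$, we have $(2\ell-x)\chi(x)^2\leq2^{1-4k}\ell$. Lemma~\ref{lem:stable} therefore gives
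\[
\ell\,\E\|\wt v\|^2=\E\langle(\wt H-\ell)\wt v,\wt v\rangle+\E\langle(2\ell-\wt H)\wt v,\wt v\rangle\leq2^{-k}+2^{1-3k}\ell\,.
\]
So $\E\|\wt v\|^2\leq2^{-k}\leq p^{-2}$, and $\E\|v\|^2\leq4p^{-2}$ by~\eqref{eq:approx}. As $\chi\geq1/2$ on $[3\ell,5\ell]$,
\[
\E\|\ind(3\ell\leq H\leq5\ell)\,u\|^2\leq16\cdot2^{-2k/C_2}\qquad\text{for all }k\geq C\log Q\,.
\]
Consecutive intervals $[3\ell,5\ell]$ overlap, so summing over $k$ proves the lemma for $h\geq C\log Q$. For smaller $h$, it follows from~\eqref{eq:trivial}.
\end{proof}

We now match the $k$-th scale of the filter with the eigenvalues of $H$ of order $k$.

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{ass:bounded}, for every Borel function $f$ and all $\theta,\phi\in\R^d$,
\begin{equation}\label{eq:upper}
n\,\E\|f(S)(\theta+S\phi)\|_\Sigma^2\leq C[f]_d^2\big(\|\theta\|^2+\E\|S\phi\|^2+n\|\phi\|_\Sigma^2\big)\,.
\end{equation}
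In addition, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:deviation}
n\,\|f(S)\theta\|_\Sigma^2\leq C\big([f]_d^2+\|f\|_\infty^2\log(1/\delta)\big)\|\theta\|^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Take $A$ and $f_1,\dots,f_K$ as in Definition~\ref{def:norm}. Multiply $f_k$ by the piecewise linear cutoff equal to $1$ on $[0,k]$ and to $0$ beyond $k+1$, and extend the product evenly to $\R$. The result $\bar f_k$ is bounded by $2A$ and is $A2^{k+1}$-Lipschitz. With $\eta=8^{-k}$, its Poisson integral is
\begin{equation}\label{eq:poisson}
f_k^\sharp(s)=\frac1{2\pi\ii}\int\bar f_k(x)\Big(\frac1{s-x-\ii\eta}-\frac1{s-x+\ii\eta}\Big)dx\,.
\end{equation}
Splitting the integral at $|s-x|=4^{-k}$ shows that $|f_k^\sharp-\bar f_k|\leq5A2^{-k}$. Set $f_0^\sharp=0$, and $f_k^\sharp=f$ for $k>K$. Since $\sum_{k\geq1}f(s)^2\ind(s>k)\leq A^2$, we have $\sum_{k\geq0}(f-f_k^\sharp)^2\leq CA^2$ on $\R^+$.

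Let $\xi=\theta+S\phi$ and $R_k=\|\ind(H>h_0k)f_k^\sharp(S)\xi\|^2$. We claim that, for a large universal constant $h_0$ and conditionally on the points $x_i^\pm$,
\begin{equation}\label{eq:Rk}
\E R_k\leq CA^2e^{-k}\big(\|\theta\|^2+\|\phi\|_T^2+\E\|\xi\|^2\big)\,.
\end{equation}
For $1\leq k\leq K$, this follows from~\eqref{eq:poisson}, Minkowski's inequality and Lemma~\ref{lem:resolvent} with $Q=8^k$. For $k>K$, take $\ell=h_0k$. If $H$ has an eigenvalue above $\ell$, then $\|Z\|>1/2$. By~\eqref{eq:moments}, this has probability at most $4^k\,\E\,\tr Z^{2k}\leq d(32/h_0)^k\leq16^{-k}$. Also $\E\|\xi\|^4\leq9(\E\|\xi\|^2)^2$ by Lemma~\ref{lem:cube}(a). The Cauchy--Schwarz inequality then gives~\eqref{eq:Rk}.

Now let $y=f(S)\xi$. For every integer $m\geq0$,
\begin{align*}
\|y\|_{\bar S}^2=3\|y\|_S^2+\langle Hy,y\rangle
&\leq3A^2\|\xi\|^2+h_0\sum_{k\geq0}\|\ind(H>h_0k)\,y\|^2\\
&\leq\big(CA^2+h_0m\|f\|_\infty^2\big)\|\xi\|^2+2h_0\sum_{k\geq m}R_k\,,
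\end{align*}
where for $k\geq m$ we split $f=(f-f_k^\sharp)+f_k^\sharp$. Given $X_1,\dots,X_n$, the left-hand side has expectation $n\|y\|_\Sigma^2$. Taking $m=0$ and using $\E T=2n\Sigma$ gives~\eqref{eq:upper}. For~\eqref{eq:deviation}, take $\phi=0$ and $m=\lceil\log(1/\delta)\rceil$, and apply Markov's inequality to $\E[\sum_{k\geq m}R_k|X_1,\dots,X_n]$.
\end{proof}

\paragraph*{Lower bound on the bias.}
In the next three lemmas, $r$ is right-continuous and $\B=\B_d(r)$ is finite. We first note that a design can simulate a deterministic matrix plus independent Poisson counts.

\begin{lemma}\label{lem:limit}
In a Euclidean space of dimension $d'\leq d$, let $D\mgeq0$ and let $(e_l)$ be an orthonormal family. Let $N_l$ be independent Poisson variables with means $t_l$, and let $S_\infty=D+\sum_lN_le_le_l^\top$. Then for every $\theta$,
\[
\E\sum_lt_l\langle e_l,r(S_\infty)\theta\rangle^2\leq\B\|\theta\|^2\,.
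\]
Moreover, $(1+s)r(s)^2\leq4\B$ for all $s\geq0$.
\end{lemma}

\begin{proof}
Let $X=e_l$ with probability $t_l/n$. With the remaining probability, let $X=\sqrt{d'/n}\,(D+n^{-1/4})^{1/2}b$, where $b$ is uniform on an orthonormal basis. For large $n$, we have $\|X\|\leq1$ and $n\Sigma\mgeq\sum_lt_le_le_l^\top$. The counts of the $e_l$ converge in total variation to $(N_l)$. So there is a coupling under which $S=S_\infty+n^{-1/4}+O_{\P}(n^{-1/2})$. By Weyl's inequality, the eigenvalues of $S$ converge in probability to those of $S_\infty$ from the right. Hence $r(S)\to r(S_\infty)$ in probability, and Fatou's lemma gives the first claim.

The case $d'=1$, $D=s$, $t_1=1$ yields $r(s)^2\leq e\B$. The constant design $X=\sqrt{s/n}$ yields $s\,r(s)^2\leq\B$.
\end{proof}

A coordinate of mean count $t$ is absent from the sample with probability $e^{-t}$. The next lemma shows that an oscillation of $r$ at an exponentially small scale moves mass onto the absent coordinates.

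\begin{lemma}\label{lem:one}
For every integer $m$ with $C\leq m<d$, we have $\omega_r(1/(2m))^2\log m\leq C\B$.
\end{lemma}

\begin{proof}
Work in $\R^{m+1}$ with basis $e_0,\dots,e_m$. Let $t_l=\frac12\log m$ for $l\geq1$, $N=\sum_{l\geq1}N_le_le_l^\top$ and $b=e_0+m^{-1/4}\sum_{l\geq1}e_l$. For $s\geq0$ and $0\leq\tau\leq1/m$, consider $S_\infty=s+N+\tau bb^\top$. Write the projection of $b$ on $\ker N$ as $\alpha\psi$, with $\alpha>0$ and $\|\psi\|=1$. The number of zero counts is binomial with mean $\sqrt m$. So $\alpha^2\in[3/2,3]$ with probability at least $1/2$, and we work on this event.

The matrix $N+\tau bb^\top$ vanishes on $\ker N\cap b^\perp$, which contains $e_0-\psi/\alpha$. On the orthogonal complement, it has one eigenvalue $x(\tau)\in[0,3\tau]$, and all the others are at least $1$. Since $\|(N+\tau bb^\top)\psi\|=\tau\alpha\|b\|=O(m^{-3/4})$, the unit eigenvector for $x(\tau)$ is $\psi_\tau=\psi+O(m^{-3/4})$. Consequently $x'(\tau)=\langle\psi_\tau,b\rangle^2\in[1,4]$, and
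\[
r(S_\infty)e_0=r(s)e_0+\big(r(s+x(\tau))-r(s)\big)\psi/\alpha+O\big(\sqrt\B\,m^{-3/4}\big)\,.
\]
The part of $\psi/\alpha$ orthogonal to $e_0$ has squared norm $\alpha^{-2}-\alpha^{-4}\geq2/9$. Apply Lemma~\ref{lem:limit}, average over $\tau$ and change variables. This gives
\[
m\int_0^{1/m}\big(r(s+x)-r(s)\big)^2dx\leq\frac{C\B}{\log m}\qquad\text{for all }s\geq0\,.
\]
If $|s-s'|\leq1/(2m)$, the intervals $[s,s+1/m]$ and $[s',s'+1/m]$ share at least half of their length. The triangle inequality on their intersection finishes the proof.
\end{proof}

It remains to make all scales contribute at once, for a single $\theta$. We prescribe eigenvalues and eigenvectors, and then solve for $D$. Let
\[
\kappa=\lfloor(\log_2d)/27\rfloor\,,\qquad q=2^\kappa\,,\qquad\mathcal Z=\{j/q:1\leq j\leq\kappa q\}\,.
\]
For $d$ larger than a universal constant, Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:fine}
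\kappa\,\omega_r(1/q)^2\leq C\B\,.
\end{equation}
For $a\in\R$, let $\mathcal D_k^a$ be the partition of $\R$ into the intervals $a+2^{-k}[j,j+1)$, with $j$ an integer.

\begin{lemma}\label{lem:all}
Let $d\geq C$, $a\in\R$, and let $\rho$ be a probability measure on $\mathcal Z$. Then
\[
\sum_{k=1}^\kappa\big\|r-\E_\rho[r|\mathcal D_k^a]\big\|_{L^2(\rho)}^2\leq C\B\,.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of intervals $I\in\mathcal D_k^a$, $2\leq k<\kappa$, both halves of which have positive measure. Then $|\mathcal I|\leq q^2$. For $I\in\mathcal I$ of level $k$, let $t_I=k/3$, and let $h_I\in L^2(\rho)$ be the Haar function: it is supported on $I$, constant on each half, centered and of unit norm. The $h_I$ are orthonormal, and $\mathcal D_\kappa^a$ separates the points of $\mathcal Z$. The term $k=1$ is at most $4\B$, so it suffices to prove that
\begin{equation}\label{eq:haar}
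\sum_{I\in\mathcal I}t_I\langle h_I,r\rangle^2\leq C\B\,.
\end{equation}

\emph{An intertwining operator.} Call $I$ \emph{far} if its left endpoint is at least $2^{-k}$, and in that case let $s_I$ be this endpoint. Otherwise let $s_I=1/q$. In both cases $s_I\geq1/q$, and $0\leq s-s_I\leq\min(s,2^{1-k})$ for $s\in I\cap\mathcal Z$.

Let $\G=\bigoplus_I\R^{\{0,\dots,q\}}$, and let $\N$ be the diagonal operator on $\G$ with entries $s_I+j$. In block $I$, define the nonnegative unit vector $b_I$ by $b_I(j)^2=\P(\min(N,q)=j)$, where $N$ is Poisson with mean $t_I$. Note that $b_I(0)^2\geq2^{-k/2}$. Let $\Lambda_0$ be multiplication by $s$ on $L^2(\rho)$. Define $\K:L^2(\rho)\to\G$ by
\[
(\K f)_{I,0}=\langle h_I,f\rangle\,,\qquad(\K f)_{I,j}=\frac{b_I(j)}{b_I(0)}\int h_I(s)f(s)\,\frac{s_I-s}{s_I+j-s}\,\rho(ds)\quad(j\geq1)\,.
\]
By construction, the range of $\N\K-\K\Lambda_0$ lies in the span of the $b_I$. We claim that, for a universal constant $C_0\geq1$,
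\begin{equation}\label{eq:K}
\K^\top\K\mleq C_0^2\,,\qquad\K^\top\N\K\mleq C_0^2\Lambda_0\,.
\end{equation}
For $j\geq1$, use $s_I+j-s\geq j/2$, $(s-s_I)^2\leq2^{1-k}\min(s,1)$ and the Cauchy--Schwarz inequality:
\[
\sum_{j\geq1}(\K f)_{I,j}^2\leq8\cdot2^{-k/2}\int_If^2d\rho\,,\qquad\sum_{j\geq1}(s_I+j)(\K f)_{I,j}^2\leq16\cdot2^{-k/2}\int_Isf^2d\rho\,.
\]
These bounds sum over $I$, since the intervals of one level are disjoint. For $j=0$, Bessel's inequality gives $\sum_I\langle h_I,f\rangle^2\leq\|f\|^2$. It also shows that the intervals which are not far contribute at most $\|f\|^2/q\leq\int sf^2d\rho$ to $\sum_Is_I\langle h_I,f\rangle^2$. On a far interval, $(\sqrt s-\sqrt{s_I})^2\leq2^{-k}\leq s$, so that
\[
\sum_{I\text{ far}}s_I\langle h_I,f\rangle^2\leq2\sum_I\langle h_I,\sqrt s\,f\rangle^2+2\int\sum_{k:\,2^{-k}\leq s}2^{-k}f(s)^2\rho(ds)\leq6\int sf^2d\rho\,.
\]
This proves~\eqref{eq:K}.

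\emph{A matrix with prescribed eigenvectors.} On $\HH=L^2(\rho)\oplus\G$, let $\Lambda=\Lambda_0\oplus\N$, so that $1/q\mleq\Lambda\mleq2q$. Define $J:\HH\to\G$ by $J(f,y)=(\K f+y)/(2C_0)$. By~\eqref{eq:K}, $J^\top J\mleq1/2$ and $J^\top\N J\mleq\Lambda/2$. The map
\[
\Phi x=\big((1-J^\top J)^{1/2}x,\,Jx\big)
\]
is an isometry from $\HH$ into $\HH\oplus\G$. Let $\N_0=0\oplus\N$ and $\Psi=\Phi\Lambda-\N_0\Phi$. The range of $\Psi$ lies in $\HH\oplus\mathrm{span}(b_I)$, and $\Phi^\top\Psi=\Lambda-J^\top\N J\mgeq\Lambda/2$ is symmetric. Set
\[
D_*=\Psi(\Phi^\top\Psi)^{-1}\Psi^\top,\qquad S_*=\N_0+D_*\,.
\]
Then $0\mleq D_*\mleq32q^3$ and $D_*\Phi=\Psi$. Hence $S_*\Phi=\Phi\Lambda$.

Take $x=(\ind,-\K\ind)\in\HH$, where $\ind$ is the constant function. Since $Jx=0$, the vector $\theta=\Phi x=(x,0)$ lies in $\HH$, and $\|\theta\|^2\leq1+C_0^2$. The $\G$-component of $r(S_*)\theta=\Phi\,r(\Lambda)x$ is $(\K r-r(\N)\K\ind)/(2C_0)$. As $h_I$ is centered,
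\begin{equation}\label{eq:coordinate}
\big(r(S_*)\theta\big)_{I,0}=\langle h_I,r\rangle/(2C_0)\,.
\end{equation}

\emph{Realization by Poisson counts.} Let $m=q^{24}$. The space $\HH\oplus\bigoplus_I\R^m$ has dimension at most $q^{27}\leq d$. Give each basis vector $e_{I,l}$ of block $I$ a Poisson count $N_{I,l}$ of mean $t_I$. Let $\Theta$ map this space to $\HH\oplus\G$, acting as the identity on $\HH$ and sending $e_{I,l}$ to $b_I/\sqrt m$. We use Lemma~\ref{lem:limit} with
\[
D=\Theta^\top D_*\Theta+\sum_{I,l}s_I\,e_{I,l}e_{I,l}^\top\,.
\]
Let $\wh b_I(j)$ be the square root of the proportion of indices $l$ with $\min(N_{I,l},q)=j$. Since $(\sqrt x-\sqrt y)^2\leq|x-y|$, we have $\E\sum_I\|\wh b_I-b_I\|^2\leq2q^3/\sqrt m=2q^{-9}$. Also, some count exceeds $q$ with probability at most $q^{26}e^\kappa2^{-q}$. So for large $d$, with probability at least $1/2$, no count exceeds $q$ and $\sum_I\|\wh b_I-b_I\|^2\leq(64q^4)^{-2}$.

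On this event, identify the coordinate $(I,j)$ of $\G$ with the normalized indicator of $\{l:N_{I,l}=j\}$. Together with $\HH$, these indicators span a subspace invariant under $S_\infty$. On it, $S_\infty$ acts as
\[
\wh S=\N_0+\wh\Theta^\top D_*\wh\Theta\,,\qquad\wh\Theta=\mathrm{Id}_\HH\oplus\bigoplus_Ib_I\wh b_I^\top\,.
\]
(Coordinates of empty level sets are eigenvectors of $\wh S$ orthogonal to $\theta$, and play no role.) Replacing each $\wh b_I$ by $b_I$ turns $\wh S$ into $S_*$. Therefore
\[
\|\wh S-S_*\|_F\leq2\|D_*\|\Big(\sum_I\|\wh b_I-b_I\|^2\Big)^{1/2}\leq1/q\,.
\]
Applying Lemma~\ref{lem:frobenius} to the moving average of $r$ at scale $1/q$ gives $\|r(\wh S)-r(S_*)\|\leq3\omega_r(1/q)$. By Lemma~\ref{lem:limit}, \eqref{eq:coordinate} and $t_I\leq\kappa$,
\[
\sum_It_I\langle h_I,r\rangle^2\leq C\B+C\kappa\,\omega_r(1/q)^2\,.
\]
Together with~\eqref{eq:fine}, this proves~\eqref{eq:haar}.
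\end{proof}

\paragraph*{Main results.}
Lemma~\ref{lem:all} is dual to Definition~\ref{def:norm}, so the upper and lower bounds meet.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every $d\geq1$ and every right-continuous function $r:\R^+\to\R$,
\begin{equation}\label{eq:main}
c\,[r]_d^2\leq\B_d(r)\leq C\,[r]_d^2\,.
\end{equation}
The upper bound holds for every Borel function $r$.
\end{theorem}

\begin{proof}
The upper bound is~\eqref{eq:upper} with $\phi=0$. For the lower bound, assume that $\B=\B_d(r)<\infty$. By Lemma~\ref{lem:limit}, the choice $r_k=0$ gives $[r]_d^2\leq4K\B$. We may thus assume that $d$ is large.

Fix $a\in\{0,1/3\}$, and let each $f_k$, $k\leq\kappa$, range over the $\mathcal D_k^a$-step functions bounded by $\|r\|_\infty$. The quantity $\int\sum_k(r-f_k)^2d\rho$ depends on finitely many values of the $f_k$. It is convex in these values and linear in $\rho$. By the minimax theorem and Lemma~\ref{lem:all}, there are such functions $f_k^a$ with $\sum_{k\leq\kappa}(r-f_k^a)^2\leq C\B$ on $\mathcal Z$.

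The endpoints of $\mathcal D_k^0$ are at distance $2^{-k}/3$ from those of $\mathcal D_k^{1/3}$. Choose a $3\cdot2^k$-Lipschitz function $\varphi_k:\R\to[0,1]$, equal to $0$ on the former and to $1$ on the latter. Then
\[
r_k=\varphi_kf_k^0+(1-\varphi_k)f_k^{1/3}
\]
is continuous and $C\sqrt\B\,2^k$-Lipschitz. By convexity, $\sum_{k\leq\kappa}(r-r_k)^2\leq C\B$ on $\mathcal Z$. Comparing with the nearest point of $\mathcal Z$ and using~\eqref{eq:fine} extends this bound to $[0,\kappa]$.

Multiply each $r_k$ by the piecewise linear cutoff equal to $1$ on $[0,\kappa-1]$ and to $0$ beyond $\kappa$. The bound then holds on $\R^+$, because $\kappa\,r(s)^2\leq4\B$ for $s\geq\kappa-1$. For $\kappa<k\leq K$, let $r_k$ be the moving average of $r$ at scale $1/q$. As $K\leq C\kappa$, these levels contribute at most $C\B$ by~\eqref{eq:fine}. Hence $[r]_d^2\leq C\B$.
\end{proof}

\begin{corollary}\label{cor:dini}
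Let $\omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Consider the filters with $(1+s)r(s)^2\leq1$ on $\R^+$ and $\omega_r\leq\omega$ on $[0,1]$. All of them satisfy
\[
\B_d(r)\leq C\Big(1+\int_{1/d}^1\frac{\omega(t)^2}t\,dt\Big)\,.
\]
One of them satisfies the reverse inequality, with $c$ in place of $C$, for all $d$ simultaneously.
\end{corollary}

\begin{proof}
The bracket is of order $\sum_{k=1}^K\omega(2^{-k})^2$, so the upper bound follows from~\eqref{eq:modulus} and Theorem~\ref{thm:main}.

For $j\geq0$, let $k_j$ be the largest $k\geq0$ with $\omega(2^{-k})\geq2^{-j}$. By concavity, $k_j\geq j$. Let $\varphi$ be the piecewise linear cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$, and set
\[
r(s)=\varphi(s)\Big(1+\sum_{j\geq0}2^{-j}\sin(2\pi\nu_js)\Big)\,,\qquad\nu_j=2^{k_j-j}\,.
\]
Consider an increment of length at most $2^{-k}$. The terms with $k_j\geq k$ have total amplitude at most $2\omega(2^{-k})$. A term with $k_j<k$ varies by at most $2\pi4^{-j}2^{k_j-k}\leq2\pi2^{-j}\omega(2^{-k})$, by concavity. So a universal multiple of $r$ belongs to the class.

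Let $A$ and $(r_k)$ be as in Definition~\ref{def:norm}; note that $A\geq r(0)=1$. On $[0,1]$, the integral of $r$ against $\sin(2\pi\nu_js)$ is at least $2^{-j-1}$. That of $r_k$ is at most $A2^k/\nu_j$, by integration by parts. Hence $\|r-r_k\|_{L^2[0,1]}\geq2^{-j-2}$ whenever $k\leq k_j-2j-2-\log_2A$. It follows that
\[
A^2\geq\sum_{k=1}^K\|r-r_k\|_{L^2[0,1]}^2\geq c\sum_{j\geq0}4^{-j}\big(\min(K,k_j)-2j-3-\log_2A\big)\,.
\]
Finally, $\sum_j4^{-j}\min(K,k_j)\geq\frac14\sum_{k=1}^K\omega(2^{-k})^2$. So the last sum is at most $CA^2$, and Theorem~\ref{thm:main} concludes.
\end{proof}

We now return to noisy responses. Let $d_\lambda=\tr[(\Sigma+\lambda)^{-1}\Sigma]$.

\begin{theorem}\label{thm:risk}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:model}, for every Borel function $g$ and every $\lambda\geq R^2/n$, the estimator~\eqref{eq:estimator} satisfies
\begin{equation}\label{eq:risk}
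\E[\mathcal E(\wh\theta_\lambda)]\leq C\big([r]_d^2+[g]_d^2\big)\Big(\inf_{\theta\in\R^d}\big\{\mathcal E(\theta)+\lambda\|\theta\|^2\big\}+\frac{\sigma^2d_\lambda}n\Big)\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu=\lambda n\geq1$. Conditioning on the design gives
\[
\E[\mathcal E(\wh\theta_\lambda)]\leq\E\|r(S/\mu)\theta^*\|_\Sigma^2+\sigma^2\mu^{-2}\,\E\,\tr\big[\Sigma S\,g(S/\mu)^2\big]\,.
\]
Since $[r]_d\geq r(0)=1$, we have $s(1+s)g(s)^2\leq4[r]_d^2+[g]_d^2$. The variance term is at most this constant times $\sigma^2n^{-1}\E\,\tr[(\wh\Sigma_n+\lambda)^{-1}\Sigma]$. By~\cite[Lemma~2]{MR}, the last expectation is at most $(1+R^2/(\lambda n))d_\lambda\leq2d_\lambda$.

Let $\theta_\lambda=(\Sigma+\lambda)^{-1}\Sigma\theta^*$ and $\phi=\theta^*-\theta_\lambda$. The infimum in~\eqref{eq:risk} equals $\|\phi\|_\Sigma^2+\lambda\|\theta_\lambda\|^2$. Since $\Sigma\phi=\lambda\theta_\lambda$, we have $\E\|S\phi\|^2\leq\mu^2\|\theta_\lambda\|^2+n\|\phi\|_\Sigma^2$. Write
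\[
r(S/\mu)\theta^*=\phi+r(S/\mu)\theta_\lambda-\mu^{-1}g(S/\mu)S\phi\,.
\]
Definition~\ref{def:norm} gives $[f(\cdot/\mu)]_d^2\leq\mu[f]_d^2$ for every $f$. By~\eqref{eq:upper}, the expected squared $\Sigma$-norms of the last two terms are at most $C[r]_d^2\lambda\|\theta_\lambda\|^2$ and $C[g]_d^2(\lambda\|\theta_\lambda\|^2+\|\phi\|_\Sigma^2)$.
\end{proof}

\section{Discussion}

\paragraph*{Comments on the bounds~\eqref{eq:main} and~\eqref{eq:risk}.}
For ridge regression, iterated Tikhonov regularization and gradient flow, the norms in~\eqref{eq:risk} are bounded independently of $d$. At the other extreme, a jump is visible at every scale and costs the full $\log d$. Theorem~\ref{thm:main} describes the whole range in between, and shows that the transition occurs far below H\"older regularity. For a modulus of order $\log(e/t)^{-\alpha}$, Corollary~\ref{cor:dini} gives, as $d\to\infty$, a worst case of order
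\[
(\log d)^{1-2\alpha}\ \text{ if }\alpha<1/2\,,\qquad\log\log d\ \text{ if }\alpha=1/2\,,\qquad1\ \text{ if }\alpha>1/2\,.
\]

For an individual filter, the order of the modulus of continuity does not determine the answer. Take $r(s)=1-\log(e/s)^{-1/2}$ on $(0,1]$, with $r(0)=1$ and $r=0$ beyond $1$. Its modulus corresponds to $\alpha=1/2$. Let $r_k$ be obtained by interpolating $r$ linearly on $[0,2^{-k}]$. Then
\[
\sum_k\big(r(s)-r_k(s)\big)^2\leq\sum_{k:\,2^{-k}>s}\big(\log(e/s)^{-1/2}+2^ks\big)^2\leq C\,.
\]
So $\B_d(r)$ stays bounded, whereas the lacunary filter of Corollary~\ref{cor:dini} with the same modulus pays $\log\log d$. This is why Definition~\ref{def:norm} sums over scales before taking the supremum over $s$.

The upper bounds hold for every $n$, and~\eqref{eq:deviation} controls the deviations of the bias as well as its mean. The lower bound lets $n$ grow with $d$ fixed, so we have not determined the worst case for each pair $(n,d)$. The constants in our proofs are very large. For ridge regression itself, the explicit bound of~\cite{MR} is numerically much better.

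\paragraph*{Additional comments and references.}
General spectral estimators with bounded covariates are analyzed in~\cite{BPR,BM,DFH} through concentration of $\wh\Sigma_n$. The closest bound to Theorem~\ref{thm:risk} is that of Dicker, Foster and Hsu~\cite{DFH}. It covers discontinuous filters and smoother targets, but has a remainder proportional to $d_\lambda\exp(-c\lambda n/R^2)$. This becomes negligible once $\lambda$ exceeds $R^2/n$ by a logarithmic factor. Bounds without this factor were obtained for ridge regression by leave-one-out and stability arguments~\cite{Zhang,VZ,MR}. We know of no earlier two-sided estimate of~\eqref{eq:B} for arbitrary filters.

On the side of lower bounds, Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{VZ} use the coupon collector's problem to show that a suitably chosen constrained least squares solution pays a logarithm. Our designs also rely on missing coupons. Here there is no choice among solutions, and the design itself has to steer the estimator toward them. With fixed design, the regularity of the filter plays no role; for instance, principal component regression is within a factor $4$ of ridge regression~\cite{Dhillon}. The recent works~\cite{Kim,Cheng} address a different question, namely the risk of spectral filters on individual instances under distributional assumptions on the covariates.

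Several ideas in the proofs are borrowed. Inequality~\eqref{eq:moments} is a vector form of the non-commutative Khintchine inequality, see~\cite{Buchholz}. The overwriting step~\eqref{eq:hybrid} is modeled on the hybrid argument of Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV} for quantum search. The tree that queries influential coordinates follows Aaronson and Ambainis~\cite{AA}. The use of two dyadic grids shifted by $1/3$ is a standard device of harmonic analysis.

\appendix
\section{Inequalities on the cube and a perturbation bound}

We collect here the classical results used above. In the first lemma, the cube $\{\pm1\}^n$ carries the uniform measure.

\begin{lemma}\label{lem:cube}
\begin{enumerate}
\item[(a)] If $W$ is a sum of squares of real polynomials of degree at most $k$, then $\E W^2\leq9^k(\E W)^2$.
\item[(b)] If $\P(\Omega)\leq e^{-t}$, then $t\,\E[a^2\ind_\Omega]\leq2\sum_j\E(D_ja)^2+\E a^2$ for every real function $a$.
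\item[(c)] Let $\mathcal A,\Omega$ be subsets of the cube and let $t\geq0$. Suppose that for each $\eps\in\mathcal A$ there is $\alpha\in(\R^+)^n$ with $\|\alpha\|\leq1$ such that $\sum_{j:\eps_j\neq\eps_j'}\alpha_j\geq t$ for all $\eps'\in\Omega$. Then $\P(\mathcal A)\P(\Omega)\leq e^{-t^2/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bonami's lemma~\cite[Chapter~9]{OD} states that $\E f^4\leq9^k(\E f^2)^2$ when $f$ has degree at most $k$. The triangle inequality in $L^2$ gives (a).

The variational formula for entropy gives $t\,\E[a^2\ind_\Omega]\leq\mathrm{Ent}(a^2)+\E a^2\cdot\log\E e^{t\ind_\Omega}$, and $\E e^{t\ind_\Omega}\leq2$. The logarithmic Sobolev inequality $\mathrm{Ent}(a^2)\leq2\sum_j\E(D_ja)^2$ then gives (b); see~\cite[Chapters~4 and~5]{BLM}.

Part (c) is Talagrand's convex distance inequality~\cite[Theorem~4.1.1]{Talagrand}.
\end{proof}

\begin{lemma}\label{lem:frobenius}
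If $f$ is $b$-Lipschitz and $A,A'$ are symmetric, then $\|f(A)-f(A')\|_F\leq b\|A-A'\|_F$.
\end{lemma}

\begin{proof}
Let $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ be orthonormal systems of eigenpairs of $A$ and $A'$. Then $\|f(A)-f(A')\|_F^2=\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle u_i,u_j'\rangle^2$. Compare this with the same formula for the identity function.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AA} S.~Aaronson and A.~Ambainis. The need for structure in quantum speedups. \emph{Theory Comput.}, 10, 2014.
\bibitem{BPR} F.~Bauer, S.~Pereverzev, and L.~Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity}, 23, 2007.
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 18, 2018.
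\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Buchholz} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319, 2001.
\bibitem{Cheng} C.~Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
\bibitem{Dhillon} P.~S. Dhillon, D.~P. Foster, S.~M. Kakade, and L.~H. Ungar. A risk comparison of ordinary least squares vs ridge regression. \emph{J. Mach. Learn. Res.}, 14, 2013.
\bibitem{DFH} L.~H. Dicker, D.~P. Foster, and D.~Hsu. Kernel ridge vs.\ principal component regression: minimax bounds and adaptability of regularization operators. arXiv:1605.08839, 2016.
\bibitem{Kim} J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee, and J.~Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
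\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math. Acad. Sci. Paris}, 360, 2022.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Rudelson} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164, 1999.
\bibitem{Talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{VZ} T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli}, 29, 2023.
\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.}, 15, 2003.
\end{thebibliography}
}

\end{document}
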